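# A spectral threshold for the instability of K-means under data augmentation in Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of clusters is often estimated by the largest working number at which K-means survives a perturbation of the data, on the conjecture that a surplus cluster does not survive. We study this conjecture for the global K-means optimum in Gaussian mixtures with an arbitrary common covariance matrix, in every dimension $p=O(n)$. For bounded means, we prove that redrawing a small fraction of the data makes the fitted centers asymptotically orthogonal to the old ones if and only if redrawing all the data does. For a single Gaussian cluster, one explicit function of the eigenvalues decides whether this happens at every surplus order, except when its value lies between two constants. It happens exactly when $p\to\infty$ for a spherical cluster, and exactly when $n=o(p^4)$ for a first-order autoregressive cluster. On the unstable side, augmenting the data by $o(n)$ observations consistently determines the number of widely separated clusters of comparable sizes. Far on the other side, the same rule splits a single Gaussian cluster.

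**Keywords and phrases:** Data augmentation, instability of clustering, K-means, noise sensitivity, order determination.

## 1. Introduction

Distance-based clustering has no likelihood from which to read the number of clusters $K$. A common substitute is to cluster two versions of the data with a working number $L$, and to keep the largest $L$ at which the results agree [5, 13, 25]. Luo [18] pointed out that this rule rests on an unjustified conjecture, namely that clustering is unstable when $L>K$. For model-based clustering in fixed dimension, he induced instability by augmenting the data with a vanishing fraction of artificial observations. He left distance-based clustering open.

Two difficulties stand in the way. First, the conjecture cannot always be true. For a fixed distribution, K-means is asymptotically stable across independent samples whenever its population optimum is unique, whether or not $L=K$ [3, 4]. Later work therefore turned to rescaled instability [23] and to the randomness of the initialization [9]. These results do not say how large $n$ must be, relative to the dimension, before a false cluster becomes stable.

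Second, the theory mostly compares independent samples, whereas practice often compares samples that overlap heavily [27]. In fixed dimension, changing $o(n^{1/2})$ observations has a negligible effect even when the optimum is not unique [21]. In growing dimension, overlap can create agreement by itself. For example, if $p=n$, the mean of $n$ standard normal vectors has length close to one and barely moves when one percent of the data is redrawn, yet it is nearly orthogonal to the mean of an independent sample.

In this paper, we address both difficulties for Gaussian mixtures with a common covariance matrix $\Sigma$. The matrix is arbitrary, the dimension ranges from fixed to proportional to $n$, and K-means refers to the global optimum. Our augmenting observations come from the same population as the data, so in practice they are simply held out.

Theorem 1 shows that, for bounded means, K-means cannot behave like the sample mean above. Its centers lose all agreement under a small perturbation if and only if they have none across independent samples. Theorem 2 identifies when this occurs within one cluster. If $1=\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma$, the relevant index is

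$$\xi=\lim_{t\to\infty}\liminf_{n\to\infty}\Xi_n(t),\qquad \Xi_n(t)=\frac1n\sum_{j=1}^p\frac{\lambda_j^2}{(1-\lambda_j+tn^{-1/2})^2}. \tag{1}$$

Every split of the cluster is completely unstable if $\xi>1+\limsup p/n$. The split into two is not if $\xi$ is below a positive constant. For the autoregressive covariance matrices used in the simulations of [18], the boundary is exactly $n\asymp p^4$. Theorem 3 turns these facts into consistency and inconsistency results for order determination.

The proof of Theorem 1 follows Chatterjee's principle [10] that an optimizer is sensitive to noise when the optimal value has an unusually small variance. Such sensitivity is known for spin glasses [11, 12] and for the leading eigenvector of a Wigner matrix [7]. To obtain it for an arbitrary $\Sigma$, we prove a variance inequality for functions of a Gaussian matrix. It resembles the results of Talagrand [24] and of Benjamini, Kalai and Schramm [6], with fixed directions playing the role of influential coordinates.

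Section 2 formulates the problem, and Section 3 proves the variance inequality. Sections 4, 5 and 6 contain the three theorems. Section 7 discusses their limitations.

## 2. A formulation of K-means clustering

Let $X_i=Y_i+\Sigma^{1/2}g_i$ for $i=1,\dots,n$. The $Y_i$ are independent copies of a random vector with values in $\{\mu_1,\dots,\mu_K\}$, and the $g_i$ are independent $N(0,I_p)$ vectors, independent of the $Y_i$. In matrix form, $X=Y+G\Sigma^{1/2}$. The first $n-m$ rows are the original data and the last $m$ rows augment them. We put $\varepsilon=m/n$.

The orders $K$ and $L$ are fixed, while $p$, $\Sigma$, the means and the mixing weights may vary with $n$. For a fixed $b\ge1$, we use the following conditions.

(C1) $p\le bn$, and $\Sigma$ is positive definite with largest eigenvalue one.

(C2) $|\mu_k|\le b$ for all $k$.

The normalization in (C1) only fixes the unit of length, and (C2) is no restriction when $K=1$.

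We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{op}$ for the operator norm. The positive constants $c$ and $C$ depend only on $b$ and the orders involved. "With high probability" means outside an event of probability at most $Ce^{-cn}$.

For a partition $Z$ of the observations, let $P_Z$ be the orthogonal projection onto the vectors of $\mathbb R^n$ that are constant on each block and sum to zero. The $L$-means partition $\widehat Z$ minimizes the within-cluster sum of squares over partitions with at most $L$ blocks. Equivalently, it maximizes $\|P_ZX\|^2$. It is almost surely unique under (C1). Let

$$T=P_{\widehat Z}X,\qquad B=\frac1nT^\top T=\frac1nX^\top T=\sum_l\widehat\pi_l(\widehat\mu_l-\bar X)(\widehat\mu_l-\bar X)^\top,$$

where $\widehat\pi_l$ and $\widehat\mu_l$ are the proportion and the mean of block $l$. We measure the agreement of two fits by

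$$\operatorname{tr}(BB')=\sum_{l,l'}\widehat\pi_l\widehat\pi'_{l'}\langle\widehat\mu_l-\bar X,\ \widehat\mu'_{l'}-\bar X'\rangle^2 .$$

Let $a_m=E\operatorname{tr}(BB')$ when the two fits share the original data and use independent batches of $m$ augmenting observations. Thus $a_n$ is the agreement between independent samples, and

$$a_m=E\|E(B\mid X_1,\dots,X_{n-m})\|^2. \tag{2}$$

By Jensen's inequality, $a_m$ is nonincreasing in $m$.

We use the following standard facts [8, 26].

(F1) A function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le E|\nabla f|^2$. If $f$ is 1-Lipschitz, then $P(|f-Ef|>u)\le2e^{-u^2/2}$. Under (C1), $n^{-1/2}\|G\|_{op}$ has bounded moments of each order and is at most $C$ with high probability.

(F2) If $f$ is a function of independent variables and $f^{(i)}$ is obtained by redrawing the $i$th of them, then $\operatorname{Var}f\le\sum_iE(f-f^{(i)})_+^2$.

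(F3) For positive semidefinite $D$, Bernstein's inequality on a net of the sphere gives
$$E\|GDG^\top-(\operatorname{tr}D)I_n\|_{op}\le C\{(n\operatorname{tr}D^2)^{1/2}+n\|D\|_{op}\}.$$

(F4) Suppose that a continuous process on a set $\mathcal W$ of unit vectors vanishes at one point and satisfies $P(|Z_w-Z_{w'}|>u|w-w'|)\le2e^{-u^2/2}$. Then, with $g$ standard Gaussian,
$$\sup_{\mathcal W}|Z_w|\le C\Big(E\sup_{\mathcal W}\langle g,w\rangle+u\Big)$$
with probability at least $1-2e^{-u^2}$. This is Talagrand's comparison theorem [26, Sections 8.5–8.6].

When $p$ is comparable to $n$, a single observation can contribute as much to $B$ as a large block. The next lemma shows that the optimum contains no such small block.

**Lemma 1.** *Under (C1) and (C2), if $L\ge2$, then with high probability every block of $\widehat Z$ has at least $cn$ members, $\operatorname{tr}B\ge c$, and every row of $T$ has norm at most a constant $R$.*

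*Proof.* We may take $n$ large. Let $\tau=\operatorname{tr}\Sigma$. We claim that, for some constant $\gamma>0$ and with high probability, every set $I$ of at least $n/L$ observations can be split in two so that its sum of squares drops by at least $\tau+\gamma n$.

The coordinates of the observations along a leading eigenvector of $\Sigma$ have density at most $(2\pi)^{-1/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability no interval of length $1/(4L)$ contains more than $n/(4L)$ of them. The lowest and highest quarters of $I$ are then at least $1/(4L)$ apart. Hence the median split gains at least $2\gamma_0n$ for a constant $\gamma_0>0$. This proves the claim if $\tau\le\gamma_0n$.

Otherwise $\operatorname{tr}\Sigma^2\ge\tau^2/p\ge cn$, so by (F1) all $X_i^\top\Sigma X_i$ exceed $cn$ with high probability. Given such an $X_i$, the products $\langle X_i,X_j\rangle$, $j\ne i$, are independent with density at most $Cn^{-1/2}$. Hence, with high probability and for every $i$, all but $n/(2L)$ of them exceed $cn^{1/2}$ in absolute value.

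Let $\Gamma$ be the Gram matrix of the observations in $I$ after centering them at their mean, and let $\Gamma^\circ$ be its off-diagonal part. Centering changes the Gram matrix by a matrix of rank at most two and operator norm at most $Cn$. Therefore $\|\Gamma^\circ\|^2\ge cn^3$ and $\|\Gamma^\circ\|_{op}\le Cn$.

As in [14], let $\sigma$ be the vector of signs of a centered Gaussian vector, here with unit variances and correlations $\Gamma^\circ_{ij}/\|\Gamma^\circ\|_{op}$. The arcsine formula and $x\arcsin x\ge x^2$ give

$$E_\sigma(\sigma^\top\Gamma\sigma)\ge\operatorname{tr}\Gamma+\frac{2\|\Gamma^\circ\|^2}{\pi\|\Gamma^\circ\|_{op}}\ge|I|\min_i|X_i|^2-Cn+c_1n^2$$

for a constant $c_1>0$. Splitting $I$ by $\sigma$ gains at least $\sigma^\top\Gamma\sigma/|I|$. Since $\min_i|X_i|^2\ge\tau-c_1n/2$ with high probability, the claim follows.

Now fix a small $\kappa>0$. There are at most $(e/\kappa)^{\kappa n}$ nonempty sets $J$ with $|J|\le\kappa n$. By (F1) and a union bound, with high probability their means all satisfy
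$$|J|^{1/2}|\bar X_J|\le\tau^{1/2}+C\kappa^{1/3}n^{1/2}.$$
Suppose that such a $J$ is a block of $\widehat Z$. The largest block $I$ has $|\bar X_I|\le C$. Merging $J$ into $I$ therefore costs at most $|J|\,|\bar X_J-\bar X_I|^2\le\tau+C\kappa^{1/3}n$. For small $\kappa$, splitting the merged block gains more than this, which contradicts optimality.

The claim applied to the whole sample gives $\operatorname{tr}B\ge\gamma$. Each row of $T$ occurs at least $\kappa n$ times, and $\|T\|^2\le L\|X\|_{op}^2\le Cn$. This bounds the rows. □

In particular, small agreement is never due to small centers or small blocks. It means that the two sets of centers, measured from the sample means, are nearly orthogonal.

## 3. A variance inequality for Gaussian matrices

A function that is 1-Lipschitz for the operator norm has variance at most one by (F1). We now show that the variance is small unless the gradient favors a fixed row direction or a fixed column direction. Write $\ell(x)=\log\log(16+1/x)$.

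**Proposition 1.** *Let $f:\mathbb R^{n\times p}\to\mathbb R$ be 1-Lipschitz for the operator norm. Suppose that $E|\nabla f(G)u|^2\le\eta$ and $E|\nabla f(G)^\top v|^2\le\eta$ for all unit vectors $u\in\mathbb R^p$ and $v\in\mathbb R^n$. Then $\operatorname{Var}f(G)\le C/\ell(\eta)$, with $C$ universal.*

*Proof.* Let $H_k(G)$ be the $k$th Hermite tensor of $G$, that is, its Wick power [16]. Put $F_k=E\{f(G)H_k(G)\}$. This tensor has $k$ slots, each made of a row index and a column index, and it is symmetric in the slots. The gradient has nuclear norm at most one, so

$$\operatorname{Var}f=\sum_{k\ge1}\frac{\|F_k\|^2}{k!},\qquad \sum_{k\ge1}k\frac{\|F_k\|^2}{k!}=E\|\nabla f\|^2\le1. \tag{3}$$

Fix $k$ and write $F=F_k$. Dividing the indices of a tensor into two sides turns it into a matrix, called a flattening. We say that a flattening *cuts* slot $s$ if it separates the two indices of $s$ and keeps every other slot whole. For a tensor $A$ with $k$ slots, not necessarily symmetric, let $\|A\|_{(s)}$ be the largest operator norm of a flattening that cuts $s$. We first show that, for every $s$,

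$$|\langle F,A\rangle|\le\gamma\,\big(\|A\|\,\|A\|_{(s)}\big)^{1/2},\qquad\gamma=(4k)^{k/2}. \tag{4}$$

Let $Q$ be the random $n\times p$ matrix obtained by contracting all slots of $A$ other than $s$ with $H_{k-1}(G)$. Gaussian integration by parts and the symmetry of $F$ give $\langle F,A\rangle=E\langle\nabla f,Q\rangle$. Hence

$$|\langle F,A\rangle|\le E\|Q\|_{op}\le\{E\operatorname{tr}(QQ^\top QQ^\top)\}^{1/4}.$$

We bound this moment by flattenings, in the manner of the noncommutative Khintchine inequalities [15]. By Wick's formula [16, Chapter 3], it is a sum of at most $(4k)^{2k}$ complete contractions of four copies of $A$, in which no copy is contracted with itself.

In each term, first contract copies one and two over the column index of $s$ and over the slots paired between them. The result is a product of two flattenings that cut $s$, so its Frobenius norm is at most $\|A\|\|A\|_{(s)}$. The same holds for copies three and four. The remaining contraction is an inner product of these two results, and the Cauchy–Schwarz inequality gives (4).

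For $0\le j\le k-1$, let $\beta_j$ be the largest operator norm of a flattening of $F$ that cuts a slot and has at most $j$ whole slots on one of its sides.

If $j=0$, that side consists of a single index. Taking $A$ to be the product of the leading singular vectors, we find that $Q$ is the outer product of a fixed unit vector and a random vector $q$ with $E|q|^2\le(k-1)!$. The hypothesis gives

$$\beta_0\le\{\eta(k-1)!\}^{1/2}\le\gamma\eta^{1/2}.$$

We may assume $\eta\le1$. We claim that

$$(\beta_j/\gamma)^3\le\beta_{j-1}/\gamma,\qquad 1\le j\le k-1. \tag{5}$$

Suppose $\beta_j>0$, and take a flattening that attains it by cutting slot $s$. Let $x$ and $y$ be its leading unit singular vectors, with $x$ on the side that has at most $j$ whole slots. Contracting $F$ with $y$ gives $\beta_jx$.

If $x$ has no whole slot, then $\beta_j=\beta_{j-1}=\beta_0\le\gamma$ and (5) holds. Otherwise let $s'$ be a whole slot of $x$. By (4),

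$$\beta_j^2\le\gamma^2\|x\otimes y\|_{(s')}.$$

A flattening of $x\otimes y$ that cuts $s'$ is a Kronecker product of a flattening of $x$ and a flattening of $y$. Its norm is at most that of the first factor. For suitable unit tensors $x_1$ and $x_2$ on the two sides of that factor, this norm equals

$$\langle x,x_1\otimes x_2\rangle=\beta_j^{-1}\langle F,x_1\otimes x_2\otimes y\rangle.$$

Only one index of $s$ belongs to $x$, so one of the two tensors, say $x_1$, carries no index of $s$. Then $x_1$ carries one index of $s'$ and at most $j-1$ whole slots. The last display is therefore at most $\beta_{j-1}/\beta_j$, which proves (5).

Taking $A=F$ in (4) similarly gives $(\|F\|/\gamma)^3\le\beta_{k-1}/\gamma$. Consequently

$$\|F_k\|^2/k!\le(4e)^k\eta^{3^{-k}}.$$

By (3), $\operatorname{Var}f\le2(4e)^J\eta^{3^{-J}}+1/J$ for every integer $J\ge1$. For small $\eta$, take $J=\lfloor\frac13\log\log(1/\eta)\rfloor$. For the remaining $\eta$, use $\operatorname{Var}f\le1$. □

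## 4. Data augmentation and independent replication

We can now compare a small perturbation with a complete replication of the study. No condition is placed on the shape of the spectrum.

**Theorem 1.** *Under (C1) and (C2), for every $L\ge2$ and $1\le m\le n$,*

$$a_n\le a_m\le C\Big\{\frac mn\,\ell\Big(a_n+\frac1n\Big)\Big\}^{-1/32}.$$

*Proof.* The first inequality follows from (2). Write $\ell=\ell(a_n+1/n)$ and $\rho=\|EB\|_{op}\le a_n^{1/2}$. Since $a_m\le C$, we may assume that $n$ is large and $\varepsilon\ell\ge1$. Note that $\rho\le C/\ell$.

*Step 1: the optimal value has small variance.* Let $\mathcal U$ be the set of $n\times p$ matrices that have at most $L$ distinct rows, all of norm at most $R$, and whose rows sum to zero. Put

$$\Phi(X)=\max_{V\in\mathcal U}\{2\langle X,V\rangle-\|V\|^2\}.$$

This function is convex. Its maximizer $U$ is almost surely unique, and $\nabla\Phi=2U$. Without the bound on the rows, the maximizer would be $T$. Hence $U=T$ with high probability by Lemma 1. In particular, $E\|T-U\|^2\le C$ and $\|EU^\top U\|_{op}\le n\rho+C$.

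By convexity, replacing $Y_i$ by $Y_i'$ lowers $\Phi$ by at most $2\langle U_i,Y_i-Y_i'\rangle$. The difference $Y_i-Y_i'$ is bounded and lies in a fixed space of dimension at most $K$. Thus (F2) gives

$$E\operatorname{Var}(\Phi\mid G)\le C(n\rho+1).$$

Every matrix in $\mathcal U$ has nuclear norm at most $R(Ln)^{1/2}$. So $f(G)=E(\Phi\mid G)/\{2R(Ln)^{1/2}\}$ is 1-Lipschitz for the operator norm, with gradient $E(U\mid G)\Sigma^{1/2}/\{R(Ln)^{1/2}\}$.

The matrix $EUU^\top$ is invariant under permutations and annihilates the constant vector. Its operator norm is therefore $E\|U\|^2/(n-1)\le C$. By Jensen's inequality, Proposition 1 applies with $\eta=C(\rho+1/n)$. Adding the two parts of the variance, we obtain

$$\operatorname{Var}\Phi\le Cn/\ell. \tag{6}$$

*Step 2: each row of the gradient depends smoothly on its own observation.* Fix all variables except $g_i$, and regard $\Phi$ as a function $\varphi(g_i)$. It is convex and $2R$-Lipschitz, with gradient $D_i=2\Sigma^{1/2}U_i$. For $0<t\le1$, put $s=(1-e^{-2t})^{1/2}$ and $h(x)=E\varphi(x+sg)$.

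Let $P_t^i$ be the Ornstein–Uhlenbeck operator in row $i$, so that $P_t^i\varphi(x)=h(e^{-t}x)$ and $P_t^iD_i(x)=\nabla h(e^{-t}x)$. Integration by parts shows that $\nabla h$ is $(2R/s)$-Lipschitz. Moreover $h\ge\varphi$, so $h$ lies above the tangent plane of $\varphi$ at $x$.

A nonnegative function $\psi$ with $M$-Lipschitz gradient satisfies $|\nabla\psi|^2\le2M\psi$. We apply this, at the point $e^{-t}x$, to $h$ minus the tangent plane:

$$|P_t^iD_i(x)-D_i(x)|^2\le\frac{4R}{s}\big\{P_t^i\varphi(x)-\varphi(x)+(1-e^{-t})\langle x,D_i(x)\rangle\big\}.$$

The first two terms in braces have the same Gaussian mean. Also $(1-e^{-t})/s\le t^{1/2}$, and $\sum_iE\langle g_i,D_i\rangle=2E\langle G\Sigma^{1/2},U\rangle\le Cn$. Hence

$$\sum_iE|P_t^iD_i-D_i|^2\le Cnt^{1/2}. \tag{7}$$

*Step 3: the gradient cannot be predicted from the original data.* Let $S=\{1,\dots,n-m\}$, and let $\mathcal F$ be generated by $Y$ and the rows $G_S$. Given $Y$, expand $\Phi$ in the orthonormal Hermite polynomials of $G$. For a multi-index $\nu$, let $\nu_i$ be its total degree in row $i$ and let $I(\nu)=\{i:\nu_i>0\}$. Let $c_\nu$ be the squared coefficient, averaged over $Y$. Then $\sum_{\nu\neq0}c_\nu\le\operatorname{Var}\Phi$, and

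$$\sum_{i\in S}E|E(P_t^iD_i\mid\mathcal F)|^2=\sum_{I(\nu)\subseteq S}c_\nu\sum_i\nu_ie^{-2t(\nu_i-1)}\le\frac Ct\sum_{I(\nu)\subseteq S}c_\nu|I(\nu)|.$$

The numbers $c_\nu$ are invariant under permutations of the rows, so the last sum equals its average over all sets $S$ of size $n-m$. A given set of $k$ rows lies in such a random $S$ with probability at most $(1-\varepsilon)^k$, and $k(1-\varepsilon)^k\le1/\varepsilon$. By (6), the display is at most $Cn/(t\varepsilon\ell)$. Combining this with (7) at $t=(\varepsilon\ell)^{-2/3}$ yields

$$E\|E(U_S\Sigma^{1/2}\mid\mathcal F)\|^2\le Cn(\varepsilon\ell)^{-1/3}. \tag{8}$$

*Step 4: neither can the centers.* Put $\bar B=E(B\mid\mathcal F)$ and $\zeta=(\varepsilon\ell)^{-1/6}+\varepsilon^{1/2}$. We have

$$nB=X_S^\top U_S+X_{S^c}^\top U_{S^c}+X^\top(T-U).$$

The matrix $X_S$ is $\mathcal F$-measurable and $\|U_{S^c}\|\le Rm^{1/2}$. Thus (8) gives $E\|\bar B\Sigma^{1/2}\|\le C\zeta$. If $\Pi$ projects onto the eigenvectors of $\Sigma$ with eigenvalue below $\zeta$, it follows that $E\|\bar B(I_p-\Pi)\|\le C\zeta^{1/2}$.

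Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ projects onto the span of the vectors $\Pi\mu_k$. Then $E\|T\Pi_1\|^2\le Kn\rho$. Since $Y\Pi_2=0$, we also have $\|T\Pi_2\|^2\le L\zeta\|G\|_{op}^2$. Hence $E\|\bar B\Pi\|\le C\zeta^{1/2}$. By (2) and the Cauchy–Schwarz inequality,

$$a_m\le E\|\bar B\|^2\le(E\|\bar B\|)^{1/2}(E\|B\|^3)^{1/2}\le C\zeta^{1/4}.$$

If $\varepsilon\le2\ell^{-1/4}$, then $\zeta\le C(\varepsilon\ell)^{-1/6}$ and the theorem follows. Otherwise, reduce $m$ to $\lceil n\ell^{-1/4}\rceil$. This can only increase $a_m$, and it gives $a_m\le C\ell^{-1/32}$. □

We call $L$-means *completely unstable* if $a_m\to0$ for some sequence $m=o(n)$. By Theorem 1, this is equivalent to $a_n\to0$. It is also equivalent to $a_{\lceil\varepsilon n\rceil}\to0$ for any one fixed $\varepsilon\in(0,1]$. Thus, if agreement stays bounded away from zero when one percent of the data is redrawn, it does so in an independent replication too.

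## 5. The spectral threshold

For a single cluster, Theorem 1 reduces the conjecture to the size of $a_n=\|EB\|^2$. We now bound this quantity on both sides through the function $\Xi_n$ in (1).

**Theorem 2.** *Let $K=1$ and assume (C1).*

(i) *Let $L\ge2$, $t>0$ and $0<\delta\le1$. If $\Xi_n(t)\ge1+p/n+\delta$, then $a_n\le C\delta^{-1/4}/t$.*

(ii) *Let $L=2$. There is $c_0>0$, depending only on $b$, such that, for large $n$ and $0<t\le n^{1/2}$, $\Xi_n(t)\le c_0$ implies $a_n\ge c/t^2$.*

(iii) *Let $L=2$, and suppose that*
$$\operatorname{tr}\Sigma+\sum_{j\ge2}\frac{\lambda_j^2}{(1-\lambda_j)^2}=o(n). \tag{9}$$
*Then $\widehat Z$ agrees, on all but $o_P(n)$ observations, with the partition by the sign of the first population principal component.*

*Proof.* Take $\mu_1=0$ and $\Sigma$ diagonal. Let $G^j$ be the $j$th column of $G$. Write $\theta=tn^{-1/2}$, $\Xi=\Xi_n(t)$ and $\Delta_j=1-\lambda_j$. In this proof, $\Phi=\max_Z\|P_ZX\|^2$. Changing the sign of a column shows that $EB$ is diagonal.

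(i) The function

$$\phi(\lambda)=E\max_Z\sum_j\lambda_j|P_ZG^j|^2$$

is symmetric, convex and nondecreasing in each argument, and $nEB_{jj}=\lambda_j\partial_j\phi$. Symmetry and convexity give $\partial_1\phi\ge\partial_j\phi$. Consequently

$$n\theta\|EB\|_{op}=\theta\,\partial_1\phi\le\phi(1+\theta,\lambda_2,\dots,\lambda_p)-\phi(\lambda). \tag{10}$$

We bound the right side by raising the top eigenvalue in a way that the sample cannot reliably detect, using the second moment method for spiked models [19]. Put

$$w_j=\frac{\lambda_j}{n\Xi(\Delta_j+\theta)},\qquad v_j=\pm(w_j\lambda_j)^{1/2},$$

with independent uniform signs. Then $\sum_jv_j^2/(1+\theta-\lambda_j)=1$. Hence the top eigenvalue of $\Sigma+vv^\top$ is $1+\theta$. Its $j$th eigenvalue is at least $\lambda_j$.

Draw $v$ once, and then draw $n$ observations from $N(0,\Sigma+vv^\top)$. Let $\Lambda$ be the likelihood ratio of this experiment with respect to the original one. The mean of $\Phi$ depends on the covariance matrix only through its eigenvalues. So the right side of (10) is at most

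$$E(\Lambda\Phi)-E\Phi\le(E\Lambda^2\operatorname{Var}\Phi)^{1/2}\le C(nE\Lambda^2)^{1/2},$$

where the last step uses (F1).

Let $v'$ be an independent copy of $v$. The variable $x=v^\top\Sigma^{-1}v'$ is a sum of independent signs with weights $w_j$, and $\sum_jw_j^2=1/(n\Xi)$. In particular $x^2\le p/(n\Xi)<1$. A Gaussian integral gives $E\Lambda^2=E(1-x^2)^{-n/2}$. The sub-Gaussian bound $Ee^{ux^2}\le(1-2u\sum_jw_j^2)^{-1/2}$ now yields

$$E\Lambda^2\le E\exp\Big[\frac{nx^2}{2\{1-p/(n\Xi)\}}\Big]\le\Big(1-\frac1{\Xi-p/n}\Big)^{-1/2}\le(2/\delta)^{1/2}.$$

Thus $\|EB\|_{op}\le C\delta^{-1/4}/t$. Since $a_n\le\|EB\|_{op}E\operatorname{tr}B$, part (i) follows.

(ii) Now $\Phi=\max_a|X^\top a|^2$, where $a$ ranges over the unit vectors that take two values and sum to zero. Let $\widehat a$ be a maximizer and put $y_j=\langle\widehat a,G^j\rangle$, so that $nB_{jj}=\lambda_jy_j^2$. Fix $\lambda_*\in(0,1)$. For $k=0,1,\dots,\infty$, define

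$$S_k=\{j:\lambda_j\ge\lambda_*,\ \Delta_j\le2^k\theta\},\qquad M_k=\frac1n\sum_{j\in S_k}y_j^2.$$

Let $\Omega$ be the event $\|G\|_{op}\le Cn^{1/2}$ in (F1). We show that, for every integer $k_0\ge0$,

$$E\{(M_\infty^2-M_{k_0}^2)1_\Omega\}\le C(\lambda_*^{-2}\Xi+2^{-k_0}). \tag{11}$$

Fix $k\ge1$ and condition on the columns outside $S_k$. The function

$$N(z)=\max_a\Big\{\langle a,z\rangle^2+\sum_{j\notin S_k}\lambda_j\langle a,G^j\rangle^2\Big\}^{1/2}$$

is 1-Lipschitz. For unit vectors $w$ supported on $S_k$, put $Z_w=N(Gw)-N(G^1)$.

This process satisfies the hypothesis of (F4), by an argument of Schechtman [22]. Indeed, $G(w+w')$ and $G(w-w')$ are independent. Given the first, $Z_w-Z_{w'}$ is an odd 1-Lipschitz function of the second, so (F1) applies.

Put $q(w)=\sum_j(\Delta_j+\theta)w_j^2$ and $h_k=\sum_{j\in S_k}(\Delta_j+\theta)^{-1}$. Note that $q(w)\ge\theta$ and $h_k\ge1/\theta$. By the Cauchy–Schwarz inequality, $E\sup_{q(w)\le r}\langle g,w\rangle\le(rh_k)^{1/2}$. Applying (F4) at the levels $r=2^l\theta$, $l\ge1$, shows that $\Gamma_k=\sup_wZ_w^2/q(w)$ satisfies

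$$E\Gamma_k\le Ch_k+C\sum_{l\ge1}(2^l\theta)^{-1}\le Ch_k. \tag{12}$$

Let $\widehat w$ be $(y_j)_{j\in S_k}$ scaled to unit length, and put $\widehat q=q(\widehat w)$. Choosing $a=\widehat a$ gives $N(G\widehat w)^2\ge\Phi+\sum_{j\in S_k}\Delta_jy_j^2$. On the other hand, $N(G^1)^2\le\Phi$ because $\lambda_1=1$. On $\Omega$, both values of $N$ are at most $Cn^{1/2}$, and therefore

$$nM_k(\widehat q-\theta)\le N(G\widehat w)^2-N(G^1)^2\le C(n\Gamma_k\widehat q)^{1/2}.$$

Treating the cases $\widehat q\ge2\theta$ and $\widehat q<2\theta$ separately, we get $M_k^2\widehat q\le C(\Gamma_k/n+\theta)$ on $\Omega$. The definition of $S_{k-1}$ gives $M_k\widehat q\ge2^{k-1}\theta(M_k-M_{k-1})$. Hence, on $\Omega$,

$$M_k^2-M_{k-1}^2\le2M_k(M_k-M_{k-1})\le C2^{-k}\Big(\frac{\Gamma_k}{n\theta}+1\Big).$$

Now sum over $k>k_0$, and use (12) together with

$$\sum_{k\ge1}\frac{h_k}{2^k\theta}\le4\sum_{\lambda_j\ge\lambda_*}(\Delta_j+\theta)^{-2}\le4n\lambda_*^{-2}\Xi.$$

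This proves (11).

It remains to treat the eigenvalues below $\lambda_*$. Let $D$ be the part of $\Sigma$ that they form, and put $e_n=n^{-1}\|GDG^\top-(\operatorname{tr}D)I_n\|_{op}$. Since $\theta\le1$, we have $\operatorname{tr}D^2\le4n\Xi$. By (F3),

$$Ee_n\le C(\Xi^{1/2}+\lambda_*). \tag{13}$$

For every $a$, these columns contribute $\operatorname{tr}D$ to $|X^\top a|^2$, up to an error of at most $ne_n$. The split by the signs of $G^1$ has $\langle a,G^1\rangle^2/n\to2/\pi$. Comparing $\widehat a$ with this split gives

$$M_\infty\ge2/\pi-2e_n-o_P(1).$$

Choose $\lambda_*$ small, then $c_0$ small and $k_0$ large. By (11), (13) and Markov's inequality, $M_{k_0}\ge1/4$ with probability at least $1/2$. Hence $\sum_{j\in S_{k_0}}EB_{jj}\ge\lambda_*/8$.

Each $j\in S_{k_0}$ contributes at least $c/t^2$ to $\Xi$, so $|S_{k_0}|\le Ct^2$. The Cauchy–Schwarz inequality gives $a_n=\sum_j(EB_{jj})^2\ge c/t^2$.

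(iii) We first show that $\operatorname{tr}B-B_{11}\to0$ in probability, which is trivial if $p=1$. For fixed $k_0$ and $\lambda_*$, take $\theta=2^{-k_0-1}\Delta_2$, so that $S_{k_0}=\{1\}$. Condition (9) implies $n\Delta_2^2\to\infty$ and hence $\Xi\to0$. We have

$$\operatorname{tr}B-B_{11}\le(M_\infty^2-M_{k_0}^2)^{1/2}+n^{-1}\operatorname{tr}\Sigma+e_n.$$

Apply (11) and (13). Letting $n\to\infty$, and then $k_0\to\infty$ and $\lambda_*\to0$, gives the assertion.

Since $\operatorname{tr}B\ge2/\pi-o_P(1)$, the partition $\widehat Z$ is within $o_P(n)$ of optimal for the univariate sample $G^1$. The optimal pair of centers for $N(0,1)$ is unique and equals $\pm(2/\pi)^{1/2}$. The two block means of $G^1$ are bounded by Lemma 1, so they converge to this pair by the uniform law of large numbers, as in [20].

An observation on the wrong side of the midpoint of the two means, at distance $u$ from it, adds at least $cu$ to the univariate sum of squares. These additions total $o_P(n)$. Hence only $o_P(n)$ observations are on the wrong side. □

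When $\lambda_1$ is isolated and $p/n$ converges, $\xi=1$ is the familiar threshold at which the leading sample eigenvalue separates from the others [1, 2]. Theorem 2 shows that the same expression governs K-means up to constants, with no assumption of a spike or of a limiting spectrum. For many covariance matrices $\xi$ is either zero or infinite, and the answer is then exact.

**Corollary 1.** *Let $K=1$, assume (C1), and put $\alpha=\limsup p/n$. If $\xi>1+\alpha$, then $L$-means is completely unstable for every $L\ge2$. If $\xi<c_0$, then 2-means is not completely unstable. In particular, complete instability holds for every $L\ge2$*

(i) *if and only if $p\to\infty$, when $\Sigma=I_p$;*

(ii) *if and only if $n=o(p^{2\beta})$, when $1-\lambda_j\asymp\{(j-1)/p\}^\beta$ uniformly in $j$ and $n$, for some $\beta>1/2$;*

(iii) *if and only if $n=o(p^4)$, when $\Sigma$ is proportional to $(r^{|i-j|})$ for a fixed $r\in(0,1)$.*

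*Proof.* The first two assertions follow from Theorems 1 and 2. In case (i), $\Xi_n(t)=p/t^2$.

In case (ii), put $d=pn^{-1/(2\beta)}$. Then $n^{1/2}(1-\lambda_j)\asymp\{(j-1)/d\}^\beta$. Counting the terms with $j\le d$ and comparing the whole sum with an integral, we obtain, for large $n$,

$$\frac{c\lfloor d\rfloor}{(1+t)^2}\le\Xi_n(t)\le t^{-2}+Cd\,t^{1/\beta-2},$$

with constants that also depend on those in (ii). Thus $\xi=\infty$ if $d\to\infty$, and $\xi=0$ otherwise.

Case (iii) is case (ii) with $\beta=2$. Indeed, by [17] the eigenvalues of $(r^{|i-j|})$ are $(1-r^2)/(1-2r\cos\omega_j+r^2)$. Here $(j-1)\pi/(p+1)<\omega_j<j\pi/(p+1)$, and $p\omega_j\to j\pi$ for each fixed $j$ as $p\to\infty$. □

## 6. The augmentation estimator

We return to order determination. Let $K_M\ge\max(K,2)$ be a fixed upper bound and let $\delta_0\ge0$ be a threshold.

**Step 1.** For $L=1,\dots,K_M$, compute the $L$-means partition of the original data.

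**Step 2.** Add the $m$ augmenting observations and compute the partitions again. Let $d_L$ be the fraction of the original observations whose label has changed, minimized over matchings of the labels.

**Step 3.** Report $\widehat K=\max\{L:d_L\le\delta_0\}$.

As in [18], nothing needs to be known about $L<K$. In place of (C2) we use the following condition, in which $C_1$ is a sufficiently large constant depending on $b$.

(C3) Every mixing weight is at least $1/b$, and $|\mu_k-\mu_{k'}|^2\ge C_1(\operatorname{tr}\Sigma+\log n)$ for $k\ne k'$.

**Theorem 3.** *Assume (C1) and (C3), and put $\alpha=\limsup p/n$.*

(i) *Suppose that $\xi>1+b\alpha$. There are a constant $c_*>0$, depending only on $b$ and $K_M$, and a sequence $\varepsilon_n\to0$ such that, whenever $\varepsilon_n\le m/n\le c_*$,*
$$P\{d_K=0,\ \text{and }d_L>c_*\text{ for all }K<L\le K_M\}\to1.$$
*Hence $P(\widehat K=K)\to1$ for every $\delta_0\in[0,c_*]$.*

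(ii) *Suppose that $K=1$, $m\le n/2$ and (9) holds. Then $P(\widehat K\ge2)\to1$ for every fixed $\delta_0>0$.*

*Proof.* (i) We take $\varepsilon_n\ge n^{-1/2}$ and $c_*\le1/4$. Let $n_k$ be the size of class $k$ in the augmented sample, and let $m_k$ count its augmenting members. With probability tending to one, $n_k\ge\{1-o(1)\}n/b$ and $\varepsilon/2\le m_k/n_k\le2\varepsilon$ for all $k$. We condition on class labels with these properties. By (F1), with probability tending to one every observation lies within $r_n=C(\operatorname{tr}\Sigma+\log n)^{1/2}$ of its class mean.

Consider either sample and any $L\ge K$. The optimal sum of squares is at most $nr_n^2$, and each class has at least $cn$ members. Hence some fitted center lies within $Cr_n$ of each $\mu_k$. Every observation is assigned to a nearest center, so every block has diameter at most $Cr_n$. By (C3), no block meets two classes.

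It follows that $d_K=0$. It also follows that, within each class, the fit is the optimal partition of that class into the number of blocks it receives.

Let $B_{k,j}$ and $B^\circ_{k,j}$ be the matrices $B$ of $j$-means applied to class $k$, with and without its augmenting members. Since $\xi>1+b\alpha$, there are $t_n\to\infty$ and $\delta>0$ such that, for large $n$,

$$\Xi_{n_k}(t_n)\ge\Xi_n(t_n)\ge1+p/n_k+\delta.$$

Theorem 2(i) bounds the agreement between independent samples from class $k$ by $O(1/t_n)$. Let $\varepsilon_n$ tend to zero slowly enough that $\varepsilon_n\ell(1/t_n+1/n)\to\infty$. Theorem 1, equation (2) and the Cauchy–Schwarz inequality then give

$$E\operatorname{tr}(B_{k,j}B^\circ_{k,j'})\to0\qquad\text{for all }k\le K\text{ and }j,j'\le K_M. \tag{14}$$

Now let $L>K$. The augmented fit divides some class $k$ into $j\ge2$ blocks. By Lemma 1, one of these blocks, say $A$, has at least $cn$ members and a mean at distance at least $c$ from the sample mean of the class.

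Suppose that $d_L\le c_*$. Then $A$ is matched with a block $A^\circ$ of the original fit for which $|A\triangle A^\circ|\le2c_*n$. For small $c_*$, the block $A^\circ$ lies in class $k$ and has at least $cn$ members.

The vectors $1_A/|A|$ and $1_{A^\circ}/|A^\circ|$ differ by at most $C(c_*/n)^{1/2}$. Since $\|G\|_{op}\le Cn^{1/2}$, the two block means differ by at most $Cc_*^{1/2}$. The same holds for the two sample means of class $k$. For small $c_*$, this gives $\operatorname{tr}(B_{k,j}B^\circ_{k,j'})\ge c$, where $j'$ is the number of blocks that the original fit gives to class $k$. By (14) and Markov's inequality, this event has probability tending to zero.

(ii) By Theorem 2(iii), both 2-means partitions agree with the sign of the first population principal component on all but $o_P(n)$ observations. Hence $d_2\to0$ in probability. □

For example, take a single autoregressive cluster with $p=O(n)$, a small fixed ratio $m/n$ and a small fixed threshold $\delta_0>0$. With probability tending to one, the rule reports one cluster if $n/p^4\to0$ and more than one if $n/p^4\to\infty$.

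## 7. Summary

Within a Gaussian cluster, and in every dimension $p=O(n)$, the complete instability of a surplus split is governed by the top of the spectrum through the index (1). It can persist for sample sizes far larger than the dimension, and it does not require rotational symmetry. When it is present, a vanishing augmentation reveals it. Under (9), a false split is reproduced almost exactly, even by an independent sample.

The results have several limitations. They concern Gaussian noise with a common covariance matrix, and the global optimum rather than the output of Lloyd's algorithm. The bound in Theorem 1 decays too slowly to guide the choice of $m$ in a finite sample, and we report no numerical study. The range $c_0\le\xi\le1+\alpha$ is left undecided. Finally, the separation in (C3) is strong when $\operatorname{tr}\Sigma$ is large. It is used only to ensure that no fitted block meets two classes, and a sharper condition for that event would extend Theorem 3 directly.
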